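# On the best possible sparsity threshold of the Lasso in arbitrary redundant bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Gaussian matrix of dimension $(n,m)$, the Lasso recovers the sign pattern of a sparse vector up to sparsity about $n/(2\log m)$. We ask whether any other matrix does better. Let $n/m\to\delta\in[0,1)$. We consider arbitrary real matrices, with no assumption on their column norms, coherence or conditioning. Suppose that, uniformly over all sparsities up to $k$, a pattern with uniformly random support and signs satisfies Fuchs' separability (irrepresentable) condition with probability tending to one. We prove that
$$k\le (1+o(1))\,\frac{n}{2(1-\delta)\log n}.$$
When $\log m\sim\log n$, random tight frames attain this bound, which is then the exact threshold of the best possible dictionary.

*Index terms*—Irrepresentable condition, Lasso, optimal design, redundant dictionaries, sign recovery, tight frames.

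## 1 Introduction

Let $A$ be an $(n,m)$ matrix with columns, or atoms, $a_1,\dots,a_m$, and let $b=Ax+e$ with $x$ sparse. Fuchs [1] asked when the support $S$ and the signs $\sigma$ of $x$ can be read from the minimizer of the Lasso criterion
$$\min_x\ \tfrac12\|Ax-b\|_2^2+h\|x\|_1,\qquad h>0. \tag{QP}$$
His answer is the *separability condition*
$$A_S \text{ has full column rank},\qquad |\sigma\cdot A_S^+a_l|<1\quad\text{for all } l\notin S. \tag{1}$$
Statisticians know it as the irrepresentable condition. It is essentially necessary in the presence of noise [2, 3].

The range of (1) has been studied for particular classes of matrices. For matrices with independent Gaussian entries, Wainwright [3] located the threshold at $n=2k\log(m-k)$, where $k=|S|$; see also [4]. For incoherent, nearly tight frames, (1) holds for most supports and signs up to $k$ of order $n/\log m$ [5, 6]. For Gaussian matrices at linear sparsity, false discoveries are unavoidable [7]. In contrast, minimizing $\|x\|_1$ subject to $Ax=b$ succeeds at linear sparsity in the noiseless case [8, 9].

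This leaves open whether the logarithm is a limitation of these matrices or of (QP) itself. One may precondition the equations [10], reweight the columns, or design the matrix specifically for sign recovery [11]. To our knowledge, the known converses at this scale concern specified ensembles. Information-theoretic bounds such as [12] depend on the noise level, which (1) does not involve.

Below we prove that, for random supports and signs and all sparsities up to $k$, no dictionary can ensure (1) with probability tending to one beyond $k\approx n/(2(1-n/m)\log n)$ (Theorem 1). The constant is exact when $\log m\sim\log n$ (Theorem 2).

The threshold is easy to guess. The Welch bound [13] suggests that $\sigma\cdot A_S^+a_l$ has variance at least $k(1-n/m)/n$, and there are about $m$ such sums. For an arbitrary matrix, however, the variance may be carried by a few nearly parallel atoms, the sums may be far from Gaussian and strongly dependent, and $A_S^+$ may be very sensitive to $S$.

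We proceed differently. A kernel vector expresses one atom through the others. We imitate this relation by slightly biasing the law of the support and of the signs, which forces a violation of (1). Above the threshold, the bias has relative entropy less than $\log m$, so it occurs spontaneously for some atom. Clusters of nearly parallel atoms need a separate argument.

The tools we borrow are the soft covering argument [14], the add-one-point (Mecke) identity [15], and ridge sampling through the matrix Chernoff bound [16, 17]. The language of charges and maximum principles comes from discrete potential theory [18].

## 2 The threshold

Let $q_A(s)$ be the probability that (1) holds when $S$ is a uniformly random set of size $s$ and $\sigma$ is uniform on $\{\pm1\}^S$. Put $q_A^*(k)=\min_{s\le k}q_A(s)$. Throughout, $n\to\infty$ and $n/m\to\delta\in[0,1)$.

**Theorem 1:** For any sequence of real $(n,m)$ matrices, $q_A^*(k)\to1$ implies
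$$\limsup\ \frac{2(1-\delta)\,k\log n}{n}\le1. \tag{2}$$

**Theorem 2:** If $\log m=O(\log n)$ and $0<c<1$, there are matrices with unit-norm columns such that $q_A^*(k)\to1$ for $k=\lfloor(1-c)n/(2(1-\delta)\log m)\rfloor$.

**Corollary:** Let $x$ have a uniformly random sign pattern of size $s$ and arbitrary magnitudes. Let $e$ be independent of $x$ and have a symmetric density. Suppose that with probability tending to one, uniformly in $s\le k$, there is an $h>0$ for which (QP) has a unique minimizer with the signs of $x$. Then (2) holds.

*Proof:* Uniqueness requires $A_S$ to have full rank. Suppose that $\eta=\sigma\cdot A_S^+a_l$ satisfies $|\eta|\ge1$ for some $l\notin S$. A minimizer with the correct signs must satisfy $|h\eta+a_l^TP_S^\perp e|\le h$, where $P_S^\perp$ projects orthogonally to the range of $A_S$. If $P_S^\perp a_l\ne0$, then with probability $1/2$ this fails for all $h$. If $P_S^\perp a_l=0$, then it fails or the minimizer is not unique. The failure probability is thus at least $(1-q_A(s))/2$. □

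**Remark:** One cannot replace $\log n$ by $\log m$ for all $m$. Spread any number of nonparallel unit atoms evenly over $\lfloor n/2\rfloor$ orthogonal planes. If $k=o(\sqrt n)$, the selected atoms lie in distinct planes with probability tending to one, and (1) holds.

A set is *drawn at rate* $p$ if it contains each index independently with probability $p$. We deduce Theorem 1 from the following statement.

**Proposition:** Let $0<\delta<1$ and $p=\kappa/\log m$, with $\kappa>\delta/(2(1-\delta))$. Let $p_0=\varepsilon_0p$, with $0<\varepsilon_0<1$ fixed. Draw $S_0$ at rate $p_0$ and, independently, $T$ at rate $0$, $p^{10}$ or $p$. The probability that (1) holds for $S_0\cup T$ with random signs cannot tend to one in all three cases.

*Proof of Theorem 1:* If $\delta>0$ and (2) fails, then along a subsequence we can choose $\kappa$ and $\varepsilon_0$ so that $|S_0\cup T|\le k$ with probability tending to one. This contradicts the Proposition.

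If $\delta=0$, keep a random set of $Rn$ columns. Deleting columns outside $S$ preserves (1), so for some choice of these columns the three probabilities still tend to one. Taking $R$ large gives the same contradiction. □

Sections 3–8 prove the Proposition. We assume that the three probabilities tend to one. Fix $0<\varepsilon<1/8$ so small that $\delta+4\varepsilon<1$ and
$$(1+4\varepsilon)^2W<2\kappa(1-6\varepsilon),\qquad W=\frac{\delta+4\varepsilon}{1-\delta-4\varepsilon}. \tag{3}$$
The constants $c,C$ may depend on the fixed parameters. The symbol $\Lambda$ denotes a fixed power of $\log m$, which may change from line to line. We take $m$ large and set
$$\omega=p^{1/30},\qquad \gamma=\omega^6,\qquad t=\sqrt\omega/p,\qquad N=\lceil e^{(\log\log m)^2}\rceil .$$
Thus $t\log(1/p)=o(\log m)$ and $N=m^{o(1)}$. Also, $N$ exceeds every $\Lambda$, and $e^{-ct}$ is smaller than every power of $1/N$.

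## 3 The conditional dictionary

Call a set $S$ *good* if (1) fails for at most a fraction $\varepsilon_m$ of the signs. Here $\varepsilon_m\to0$ slowly enough that our three random sets are good with probability tending to one. For good $S$ and $l\notin S$,
$$\|A_S^+a_l\|_\infty<1,\qquad \|A_S^+a_l\|_2\le2. \tag{4}$$
Otherwise (1) would fail with probability at least $3/16$, by symmetry or by the Paley–Zygmund inequality.

Given $S_0$, let $\Omega$ be its complement, and let $\tilde a_i$ be the component of $a_i$ orthogonal to the atoms of $S_0$. Put
$$g_i=\|\tilde a_i\|^2,\qquad X_{li}=\langle\tilde a_l,\tilde a_i\rangle/g_i .$$
We write $X_i=(X_{li})_{l\in\Omega}$, and call $X\alpha=\sum_i\alpha_iX_i$ the *potential* of the *charge* $\alpha$.

**Lemma 1:** There are a constant $K\ge1$, a set $S_0$, and a set $V_0\subset\Omega$ of size at least $(1-\varepsilon-o(1))m$, with the following properties. If $T\subset\Omega$ is drawn at rate $p$ or $p^{10}$, then $S_0\cup T$ is good with probability $1-o(1)$. For $i\in V_0$,
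$$g_i>0,\qquad |X_{li}|<1\ \ (l\ne i),\qquad \|X_i\|_2^2\le K/p. \tag{5}$$

*Proof:* We use the identity
$$\mathbb E\sum_{i\notin S_0}F(S_0\cup\{i\},i)=\frac{1-p_0}{p_0}\,\mathbb E\sum_{i\in S_0}F(S_0,i).$$
It shows that the expected number of $i$ for which $S_0\cup\{i\}$ is not good is $o(m)$. For the other $i$, $X_{li}$ is the $i$th coordinate of $A_{S_0\cup\{i\}}^+a_l$. By (4) and the same identity, the expected sum of $\|X_i\|_2^2$ over these $i$ is at most $4m/p_0$. Markov's inequality concludes, with $K=8/(\varepsilon\varepsilon_0)$. □

From now on $S_0$ is fixed, and $T\subset\Omega$ is called good if $S_0\cup T$ is. For such a $T$, let $\beta_l\in\mathbb R^T$ be the coefficients of the projection of $\tilde a_l$ on the span of $(\tilde a_i)_{i\in T}$. They are also the $T$-coordinates of $A^+_{S_0\cup T}a_l$. Vectors on $\Omega$ are restricted to $T$ when necessary. We have
$$\beta_l\cdot X\alpha=(X\alpha)_l\quad\text{if }\alpha\text{ is supported in }T. \tag{6}$$
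Finally, put
$$\mathcal C(T)=\{\mu\in\mathbb R^T:\ |\beta_l\cdot\mu|<1\text{ for all }l\in\Omega\setminus T\}.$$

## 4 Sign condition and maximum principle

For $\mu\in[-1,1]^T$, let
$$I(\mu)=\sum_i\Big[\tfrac{1+\mu_i}2\log(1+\mu_i)+\tfrac{1-\mu_i}2\log(1-\mu_i)\Big]\ \ge\ \tfrac12\|\mu\|_2^2 .$$
This is the relative entropy of independent signs with mean $\mu$ with respect to uniform signs.

A family $(\xi^j)$ is *Bessel* if $\sum_j(\xi^j\cdot z)^2\le\Lambda\|z\|_2^2$ for all $z$. A vector $\nu\in\mathbb R^T$ is *$H$-local* if
$$\|\nu_{T\cap H}\|_2^2\le t,\qquad \|\nu_{T\setminus H}\|_2\le\sqrt{8K}+1,\qquad \|\nu_{T\setminus H}\|_\infty\le\varepsilon .$$

**Lemma 2:** Let $T$ be good and let the sets $H_j$ be disjoint. Let $(\xi^j)$ be Bessel, with $\|\xi^j\|_\infty\le1-2\varepsilon$ and $I(\xi^j)\le I_1\le\log m$. Call $j$ *exceptional* if $\xi^j+\nu\in[-1,1]^T\setminus\mathcal C(T)$ for some $H_j$-local $\nu$. At most $e^{I_1}m^\varepsilon$ indices are exceptional.

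*Proof:* For an exceptional $j$, put $\mu=\xi^j+\nu$ and choose $l\notin T$ with $|\beta_l\cdot\mu|\ge1$. At most $t/\varepsilon^2$ coordinates have $|\nu_i|>\varepsilon$, and they all lie in $H_j$. Round these coordinates of $\mu$ to $\pm1$ without decreasing $|\beta_l\cdot\mu|$. The others are at most $1-\varepsilon$ in absolute value.

Draw independent signs with mean $\mu$ on $T$ and mean zero on $S_0$. The fourth central moment of the sum in (1) is at most $C$ times its squared variance. The sum therefore lies on either side of its mean, equality included, with probability at least $c$. So (1) fails with probability at least $c$.

Let $\bar\mu^j$ be $\mu$ with $\nu_{T\setminus H_j}$ removed, and let $\mathbb S_j$ be the corresponding law of the signs. The density of the former law with respect to $\mathbb S_j$ has second moment at most $\exp(\|\nu_{T\setminus H_j}\|_2^2/\varepsilon)\le C$. By Cauchy–Schwarz, (1) fails under $\mathbb S_j$ with probability at least $c'>0$.

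The vectors $\bar\mu^j-\xi^j$ have disjoint supports and squared norms $O(t)$. Hence $(\bar\mu^j)$ is Bessel, and $I(\bar\mu^j)\le I_1+o(\log m)$. Let $f_j=\prod_i(1+\bar\mu^j_i\sigma_i)$ be the density of $\mathbb S_j$. Under $\mathbb S_j$, $\log f_j$ has variance $O(\log m)$. The truncation $\tilde f_j=f_j\mathbf 1[f_j\le e^{I_1}m^{\varepsilon/2}]$ therefore has mean $1-o(1)$ under uniform signs. Moreover,
$$\mathbb E\tilde f_j\tilde f_{j'}\le\min\big(e^{\bar\mu^j\cdot\bar\mu^{j'}},\ e^{I_1}m^{\varepsilon/2}\big).$$
For each $j$, at most $\Lambda$ indices $j'$ have $\bar\mu^j\cdot\bar\mu^{j'}>1/\log m$.

If there were more than $e^{I_1}m^\varepsilon$ exceptional indices, the average of their $\tilde f_j$ would have variance $o(1)$. The mixture of the $\mathbb S_j$ would then be within $o(1)$ of the uniform law in total variation. This contradicts the goodness of $T$. □

**Lemma 3:** There is $V\subset V_0$, with $|V|\ge(1-2\varepsilon)m$, such that the following holds. If $\alpha$ is supported on at most $t$ atoms of $V$, $\|\alpha\|_1\le t$, and $|X\alpha|\le1$ on the support of $\alpha$, then $|X\alpha|\le1$ on $\Omega$.

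*Proof:* Take a maximal family of counterexamples with disjoint supports in $V_0$. If it has fewer than $m/\log^2m$ members, delete their supports to obtain $V$.

Otherwise, draw $T$ at rate $p^{10}$. The supports lie in $T$ independently, each with probability $m^{-o(1)}$. By (5), $\|X\alpha\|_2^2\le Kp^{-3}$. Given that the support of $\alpha$ lies in $T$, the norm of $X\alpha$ on the rest of $T$ is thus at most $\varepsilon$ with probability $1-o(1)$. In that case the violating atom is not in $T$, and $X\alpha\notin\mathcal C(T)$ by (6).

With probability $1-o(1)$, $T$ is good and this happens for $m^{1-o(1)}$ members. This contradicts Lemma 2, applied with $\xi^j=0$ and with the supports as the sets $H_j$. □

We need two consequences. For distinct $i,j\in V$, apply Lemma 3 to the charges $e_j\pm\lambda(e_i-X_{ji}e_j)$, where $\lambda=(1-|X_{ij}|)/(1-X_{ij}X_{ji})\le1$. For every $l\in\Omega$ this gives
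$$|X_{li}-X_{lj}X_{ji}|\le(1-|X_{lj}|)\cdot\begin{cases}1/\gamma&\text{if }|X_{ij}|\le1-\gamma,\\ 2&\text{if }g_i\le g_j.\end{cases} \tag{7}$$
The second case uses $X_{ij}X_{ji}\ge X_{ij}^2$.

Next, for every $l\in\Omega$,
$$\#\{j\in V:|X_{lj}|\ge\sqrt p\}\le\Lambda. \tag{8}$$
Indeed, let $r_0=\lceil3/\sqrt p\rceil$. The digraph with an arc $j\to j'$ when $|X_{j'j}|>1/r_0$ has out-degree at most $Kr_0^2/p$. If (8) failed for a large enough $\Lambda$, the set in (8) would contain $r_0$ pairwise nonadjacent atoms. The charges $\frac12\operatorname{sign}X_{lj}$ on them would give a potential at most $1$ in absolute value on their support, and at least $3/2$ at $l$.

We now use the redundancy of $A$. Let $\Pi$ be the orthogonal projector on the kernel of the matrix with columns $\tilde a_i/g_i$, $i\in V$. Its trace is at least $|V|-n\ge(1-\delta-3\varepsilon)|V|$. Therefore
$$J_0=\{j\in V:\Pi_{jj}\ge1-\delta-4\varepsilon\}$$
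has at least $\varepsilon|V|$ elements. For $j\in J_0$, put $v^j=\Pi e_j/\Pi_{jj}$, extended by zero outside $V$. Then
$$v_j^j=1,\qquad Xv^j=0,\qquad \sum_{i\ne j}(v_i^j)^2\le W,\qquad \sum_{j\in J_0}(v^j\cdot z)^2\le C\|z\|_2^2. \tag{9}$$
We omit the superscript $j$ when it is clear. Define
$$\mathcal D_j=\{l:|X_{lj}|>1-\gamma\},\qquad H_j^0=\{l:|X_{lj}|\ge\sqrt p\ \text{ or }\ |v_l^j|\ge1/N\}.$$
By (5), (8) and (9), each $H_j^0$ has $m^{o(1)}$ elements, and each atom belongs to $m^{o(1)}$ of these sets.

Call $j\in J_0$ *isolated* if $|\mathcal D_j|\le\omega/p$, and *clustered* otherwise. One of the two types has at least $cm$ members. We shall exclude both possibilities.

## 5 Biasing the support

Let $P$ be the law of $T\subset\Omega$ drawn at rate $p$. A *planting* is a family $(H_j,P_j)_{j\in J}$, with $|J|\ge m^{1-o(1)}$ and disjoint sets $H_j$. Under $P_j$, atom $i$ belongs to $T$ independently with probability $\pi_i=\pi_i^j$, and $\pi_i=p$ outside $H_j$. We require two properties.

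- **(P1)** The density $\ell_j=dP_j/dP$ satisfies $P_j(\ell_j>e^{I_0})\le N^{-5}$, for a common $I_0\le(1-3\varepsilon)\log m$.
- **(P2)** $\sum_{i\in H_j}\pi_iy_i^2\le C\omega/p$ whenever $\|y\|_\infty\le1$ and $\|y\|_2^2\le4K/p$.

Let $\bar P$ be the law of $(j,T)$ when $j$ is uniform in $J$ and $T\sim P_j$. An event is *reliable* if the $\bar P$-probability that $T$ is good and the event fails is $O(N^{-5})$.

**Lemma 4:** For any planting:

1) $\bar P(T\text{ is good})\to1$.

2) Let $(\xi^j(T))_j$ be Bessel for every good $T$, with $\|\xi^j\|_\infty\le1-2\varepsilon$. If $I(\xi^j)\le I_1$ is reliable and $I_0+I_1\le(1-3\varepsilon)\log m$, then it is reliable that $j$ is not exceptional. In particular, it is reliable that
$$\text{every $H_j$-local vector of }[-1,1]^T\text{ belongs to }\mathcal C(T). \tag{10}$$

3) If $y=y^j$ is a deterministic vector as in (P2), with $|y_l|\le2\sqrt p$ outside $H_j$, it is reliable that
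$$\|y_{T\cap H_j}\|_2^2\le t/9,\qquad \|y_{T\setminus H_j}\|_2^2\le8K. \tag{11}$$

4) Split $J$ into $N$ equal groups, ignoring the remainder. Choose one index $j_a$ uniformly and independently in each group. Draw $T$ with rates $\pi^{j_a}$ on each $H_{j_a}$ and $p$ elsewhere. Up to $O(N^{-4})$ in total variation, $T$ has law $P$, and each $(j_a,T)$ has the law obtained by planting $j_a$ alone.

*Proof:* The $\ell_j$ are independent under $P$. Truncate them at $e^{I_0}$ and apply Chebyshev's inequality. This shows that their average $\bar\ell_a$ over group $a$ satisfies $\mathbb E_P|\bar\ell_a-1|=O(N^{-5})$, and similarly over $J$. This proves 1).

It also proves 4), because the relevant densities are $\prod_a\bar\ell_a$ and $\ell_{j_a}\prod_{a'\ne a}\bar\ell_{a'}$, whose factors are independent and have mean one.

By Lemma 2, the failure probability in 2) is at most $O(N^{-5})+e^{I_0+I_1}m^\varepsilon/|J|$. Taking $\xi^j=0$ gives (10). Finally, 3) is the Chernoff bound. □

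## 6 Exchanging inside and outside atoms

In this section we consider a planting with $J\subset J_0$, $H_j\supset H_j^0$ and $\pi_j^j=0$. We are also given sets $U_j$ such that
$$V\setminus H_j\subset U_j\subset V\setminus\mathcal D_j,\qquad \pi_i^j\ge p\ \text{ on }U_j.$$
For good $T$, $l\in\Omega$ and $i\in V$, put
$$Y_{li}=X_{li}-\beta_l\cdot X_i .$$
Thus $g_iY_{li}$ is the inner product of the components of $\tilde a_l$ and $\tilde a_i$ orthogonal to the atoms of $T$. When $\Delta=Y_{jj}>0$, define
$$\theta=\beta_j/\Delta\in\mathbb R^T,\qquad w_i=Y_{ji}/\Delta\quad(i\in V).$$
The vector $w$ vanishes on $T$, and (9) gives
$$-\sum_{i\ne j}v_iw_i=1. \tag{12}$$
If $\alpha$ is supported in $T\cup\{j\}$ and $(X\alpha)_j=1$, then $\beta_j\cdot X\alpha=1-\alpha_j\Delta$ by (6). Hence
$$X\alpha+\nu\in\mathcal C(T)\quad\Longrightarrow\quad\beta_j\cdot\nu<\alpha_j\Delta. \tag{13}$$

Relation (12) concerns the atoms outside $T$, whereas (13) concerns those inside. Lemma 6 will connect them.

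**Lemma 5:** It is reliable that
$$\Delta>0,\qquad \|\theta_{T\cap U_j}\|_2\le\Lambda,\qquad \|w_{U_j}\|_2\le\Lambda. \tag{14}$$
Also, under $P$, with probability $1-o(1)$,
$$\max_{l\in\Omega}\sum_{i\in V}Y_{li}^2\le\Lambda. \tag{15}$$

*Proof:* We use the matrix Chernoff bound [16]. If independent positive semidefinite matrices of order $d$ have norms at most $R$, and their sum has mean $\succeq\lambda I$, then the sum is $\succeq\lambda I/2$ except with probability $de^{-\lambda/(8R)}$.

Let $f_i\in\mathbb R^d$, with $d\le2m$, satisfy $\|f_i\|_2^2\le\Lambda_0$, and let each $i$ belong to $T$ independently with probability at least $p$. Put $\Lambda_1=24\Lambda_0p^{-1}\log m$. Apply the bound to $\sum_{i\in T}f_if_i^T+p\Lambda_1I$, after whitening by $\sum_if_if_i^T+\Lambda_1I$ and splitting the deterministic term into small pieces. Except with probability $O(m^{-2})$, we get for all $z$
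$$\sum_i(z\cdot f_i)^2\le\frac2p\sum_{i\in T}(z\cdot f_i)^2+\Lambda_1\|z\|_2^2. \tag{16}$$
Take $f_i=X_i$ and $z=e_l-\beta_l$. The sum over $T$ vanishes, and (4) gives (15).

Now assume (10), and (11) for $y=X_j$. By (13) with $\alpha=e_j$ and $\nu=0$, we have $\Delta>0$. Take next $\nu_l=\frac\varepsilon2(1-|X_{lj}|)\zeta_l$, where $\zeta$ is any unit vector. We obtain
$$\sum_{l\in T}\theta_l^2(1-|X_{lj}|)^2\le4/\varepsilon^2, \tag{17}$$
which gives the bound on $\theta$ in (14). Finally,
$$w_i=X_{ji}-\sum_{l\in T}\theta_l(1-|X_{lj}|)\,\phi_l(i),\qquad \phi_l(i)=\frac{X_{li}-X_{lj}X_{ji}}{1-|X_{lj}|}.$$
For $i\in U_j$, the vector $f_i=(X_{ji},(\phi_l(i))_{l\ne j})$ has squared norm at most $\Lambda$. Indeed, (7) bounds the at most $4K/p$ entries with $|X_{lj}|>1/2$, and (5) bounds the rest. Since $w$ vanishes on $T$, (16) and (17) give the bound on $w$. □

For $i\in T\cap V$, let $s_i\in[0,1]$ be the squared distance from $\tilde a_i/\sqrt{g_i}$ to the span of the other $\tilde a_l$, $l\in T$. It does not depend on $j$. Let $Z_j$ be either $H_j$ or $\Omega$, and put
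$$\psi_i=\begin{cases}|v_iw_i|,&i\in Z_j,\\-v_iw_i,&i\notin Z_j,\end{cases}\qquad\qquad \hat\psi_i=\begin{cases}|v_i\theta_i|,&i\in Z_j,\\-v_is_i\theta_i,&i\notin Z_j,\end{cases}$$
$$\mathrm{Out}_j=\sum_{i\in U_j}\psi_i,\qquad\qquad \mathrm{In}_j=\sum_{i\in T\cap U_j}\frac{1-\pi_i}{\pi_i}\,\hat\psi_i .$$
When $T$ is not good or (14) fails, set $\mathrm{Out}_j=1$ and $\mathrm{In}_j=0$. Note that $|\mathrm{In}_j|\le\Lambda$.

**Lemma 6:** Suppose that $\mathrm{Out}_j\ge0$ always, and that $\mathbb E_{\bar P}(\mathrm{In}_j-\rho)_+\to0$ for a constant $\rho\ge0$. Then
$$\mathbb E_{\bar P}\min(\mathrm{Out}_j,1)\le\rho+o(1).$$

*Proof:* Plant $N$ indices simultaneously as in Lemma 4, and write $\operatorname{avg}_j$ for the average over them. With probability $1-o(1)$, (15) holds, (14) holds for all $N$ indices, and $\operatorname{avg}_j\mathrm{In}_j\le\rho+o(1)$.

Remove from $U_j$ the sets $H_{j'}$ of the other planted indices. The expected squared norm of $v^j$ on these sets is at most $m^{-1+o(1)}$. By (14), their removal changes both averages by $o(1)$ in probability. Call the remaining set $U_j'$. On $U_j'$, the rates are those of $P_j$.

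Put $\tau=N^{-3/4}$. Independently for each $i\in T$, give $i$ at most one label. It receives the label $j$ with probability $\tau(v_i^j)^2(1-\pi_i)/\pi_i$ if $i\in U_j'$. Let $D_j$ be the set of atoms labelled $j$, and put $D=\bigcup_jD_j$ and $T^-=T\setminus D$. Note that $D\subset U_j$ for every planted $j$.

The states of the atoms are independent given $T$, and also given $T^-$. By (9), for $i\in U_j'\setminus T^-$,
$$\Pr(i\in D_j\mid T^-)=\tau(v_i^j)^2(1+O(\tau)).$$
The $\chi^2$-divergence between the laws of $T^-$ and $T$ is at most $\exp(C\tau^2N/p)-1=o(1)$. Thus (14) and (15) also hold in $T^-$ with probability $1-o(1)$.

Below, $w$, $Y$ and $\psi$ are evaluated in $T^-$, while $\theta$, $s$ and $\hat\psi$ are evaluated in $T$. All estimates are in probability. They follow by taking conditional moments given $T$ or given $T^-$, on the event that the corresponding set satisfies (14) and (15).

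For a function $F$ of $(j,i)$, define the positive functional
$$\mathbb M[F]=\frac1{N\tau}\sum_j\sum_{i\in D_j}\frac{F(j,i)}{(v_i^j)^2}.$$
Given $T^-$, $\mathbb M[\psi]$ has mean $\operatorname{avg}_j\mathrm{Out}_j(T^-)+o(1)$. Given $T$, $\mathbb M[\hat\psi]$ has mean $\operatorname{avg}_j\mathrm{In}_j(T)+o(1)$. Both conditional variances are at most $\Lambda/(N\tau)=o(1)$. The same conditionings give $\mathbb M[w_i^2]\le\Lambda$ and $\mathbb M[\theta_i^2]\le\Lambda$. It remains to show that $\mathbb M[\psi]\le\mathbb M[\hat\psi]+o(1)$.

For $i\in D$, the normal equations give $Y_{ji}=\sum_{l\in D}\beta_{jl}Y_{li}$ and $Y_{jj}=\sum_{l\in D}\beta_{jl}Y_{lj}+\Delta$, where $\beta_j$ and $\Delta$ are evaluated in $T$. Hence
$$w_i=\sum_{l\in D}\theta_lE_{li},\qquad E_{li}=Y_{li}-Y_{lj}w_i .$$
Here $E_{ii}\in[0,1]$, since it is the squared distance from $\tilde a_i/\sqrt{g_i}$ to the span of the $\tilde a_l$, $l\in T^-\cup\{j\}$. Also, $\sum_{i\in U_j}E_{li}^2\le\Lambda$. Consequently
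$$\psi_i-\hat\psi_i\le|v_i|\,\|\theta_{D\setminus i}\|_2\|E_{D\setminus i,\,i}\|_2+\mathbf 1_{i\notin H_j}|v_i\theta_i|\,|Y_{ij}w_i|+|v_i\theta_i|\,(Y_{ii}-s_i).$$
We bound $\mathbb M$ of each term by Cauchy–Schwarz.

*First term.* Given $T$, each atom belongs to $D$ with probability at most $C\tau/p$, so $\mathbb M[v_i^2\|\theta_{D\setminus i}\|_2^2]\le\Lambda\tau$. Given $T^-$, the mean of $|D|$ is $O(N\tau)$, so $\mathbb M[\|E_{D\setminus i,i}\|_2^2]\le\Lambda N\tau$. The contribution is at most $\Lambda\tau\sqrt N=o(1)$.

*Second term.* Outside $H_j$ we have $|v_i|\le1/N$, and $|Y_{ij}|\le\Lambda$. The contribution is at most $\Lambda/N$.

*Third term.* Since $0\le Y_{ii}-s_i\le1$, it suffices to bound $\mathbb M[v_i^2(Y_{ii}-s_i)]$. Put $\hat a_i=\tilde a_i/\sqrt{g_i}$. Let $\Gamma_D$ be the orthogonal projector on the directions that $D$ adds to the span of $T^-$. Then $Y_{ii}-s_i=\|\Gamma_{D\setminus i}\hat a_i\|^2$.

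Put $\lambda_i=\operatorname{avg}_j(v_i^j)^2$, so that $\lambda_i\le C/N$ and $\sum_i\lambda_i\le C$. Given $T^-$, the label of $i$ is independent of $D\setminus i$. The conditional mean of our quantity is therefore at most
$$\mathbb E\sum_i\lambda_i\|\Gamma_D\hat a_i\|^2\le\mathbb E\sqrt{|D|}\ \Big\|\sum_i\lambda_i\hat a_i\hat a_i^T\Big\|_F\le\sqrt{CN\tau}\,\sqrt{\Lambda/N}.$$
We used $\langle\hat a_i,\hat a_l\rangle^2\le(X_{il}^2+X_{li}^2)/2$ and (5). The contribution is at most $\Lambda\tau^{1/4}=o(1)$.

Thus $\operatorname{avg}_j\mathrm{Out}_j(T^-)\le\rho+o(1)$ in probability. Truncate at $1$, take expectations, and return to $\bar P$ by Lemma 4. □

## 7 Isolated atoms

Suppose that $cm$ atoms are isolated. Choose $m^{1-o(1)}$ of them whose sets $H_j=H_j^0$ are disjoint. Take $U_j=V\setminus\mathcal D_j$ and $Z_j=H_j$, and put $u_i=(1+4\varepsilon)|v_i|/p$.

Set $\pi_j=0$. For the other $i\in H_j$, use the first rule that applies:
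$$\pi_i=\begin{cases}1&\text{if }i\in\mathcal D_j\text{ or }|v_i|\ge\gamma/8,\\ p+2|v_i|/\gamma&\text{if }|X_{ij}|>\varepsilon,\\ p\sqrt{1+u_i^2}&\text{otherwise.}\end{cases}$$
Property (P2) follows from $\sum_i|v_i|y_i^2\le C/\sqrt p$ and $\gamma=p^{1/5}$. The rates given by the first two rules sum to $O(\omega/p)$.

On $T\cap U_j$, define
$$\xi_i^j=(1+\varepsilon)\frac{1-\pi_i}{\pi_i}\cdot\begin{cases}|v_i|\operatorname{sign}\beta_{ji},&i\in H_j,\\-s_iv_i,&i\notin H_j,\end{cases}$$
and put $\xi^j_i=0$ elsewhere. Then $|\xi_i^j|\le\bar\xi_i:=(1+\varepsilon)(1-\pi_i)|v_i|/\pi_i\le1-2\varepsilon$. Under the second rule, $\bar\xi_i\le\gamma$. It follows that $X_j+\xi^j\in[-1,1]^T$.

The family $(\xi^j)$ is Bessel. Indeed, it differs from a fixed diagonal multiple of $(v^j)$, of norm $O(1/p)$, by vectors of norm $O(1/p)$ with disjoint supports.

We now compute the cost of the bias. Let $\mathcal K_j$ be the relative entropy of $P_j$ with respect to $P$, and let $\mathcal E_j=\sum_{i\in U_j}\pi_iI(\bar\xi_i)$.

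The first two rules contribute $o(\log m)$ to $\mathcal K_j+\mathcal E_j$. For the third rule, write $u_i=\sinh\lambda$, so that $\pi_i=p\cosh\lambda$ and $\bar\xi_i\le\tanh\lambda$. Up to $O(v_i^2)$, atom $i$ contributes at most
$$\pi_i\log(\pi_i/p)-\pi_i+p+\pi_iI(\tanh\lambda)=p(\lambda\sinh\lambda-\cosh\lambda+1)\le pu_i^2/2 .$$
Outside $H_j$ we have $u_i=o(1)$, and the contribution is at most $(1+o(1))pu_i^2/2$. By (3) and (9),
$$\mathcal K_j+\mathcal E_j\le\frac{(1+4\varepsilon)^2W}{2p}+o(\log m)\le(1-6\varepsilon+o(1))\log m. \tag{18}$$

Under $P_j$, $\log\ell_j$ and $\sum_{i\in T\cap U_j}I(\bar\xi_i)$ are sums of independent terms of size $O(\log(1/p))$. Their variances are $O(\log m)$, since $x\log^2x\le C(x^2-1)$ for $x\ge1$. By Bernstein's inequality, each exceeds its mean by $\varepsilon\log m$ with probability at most $\exp(-c\log m/\log\log m)\le N^{-5}$.

Pass to a subfamily on which $\mathcal K_j$ and $\mathcal E_j$ each vary by at most $1$. We then have a planting, and Lemma 4 applies to $(\xi^j)$ with $I_0+I_1\le(1-3\varepsilon)\log m$.

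It is therefore reliable that $X_j+\xi^j\in\mathcal C(T)$. By (13) and (14), it is reliable that
$$(1+\varepsilon)\,\mathrm{In}_j=\theta\cdot\xi^j<1 .$$
On the other hand, $w$ vanishes on $V\cap\mathcal D_j\setminus\{j\}$, which lies in $T$. So (12) gives $\mathrm{Out}_j\ge1$. This contradicts Lemma 6 with $\rho=1/(1+\varepsilon)$.

## 8 Clustered atoms

Suppose now that $cm$ atoms are clustered. It is too costly to put all of $\mathcal D_j$ in $T$. We show instead that a small part of a cluster makes both sides of the exchange negligible.

**Cells.** Repeatedly choose a remaining clustered atom $o$ with the smallest $g_o$. Remove the *cell* $Q$ formed by the remaining clustered $j$ with $|X_{jo}|>1-3\gamma$. The second case of (7) has two consequences.

First, the sets $\mathcal D_o$ of different centers are disjoint. Indeed, an atom common to $\mathcal D_o$ and $\mathcal D_{o'}$, with $o'$ chosen later, would give $|X_{o'o}|>1-3\gamma$.

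Second, for $j\in Q$ and all $l$,
$$1-|X_{lo}|\le3(1-|X_{lj}|)+3\gamma .$$
Put $\bar Q=\{l:|X_{lo}|\ge1-12\gamma\}$. Then
$$Q\subset\bar Q,\qquad |\bar Q|\le2K/p,\qquad |X_{lj}|<1-3\gamma\quad(j\in Q,\ l\notin\bar Q). \tag{19}$$

There are at most $mp/\omega$ cells, so those with fewer than $\omega^2/p$ atoms cover only $o(m)$ atoms. Among the others, choose $m^{1-o(1)}$ cells whose sets $H_Q=\bigcup_{j\in Q}H_j^0$ are disjoint. In each, fix $B\subset Q$ with $o\in B$ and $|B|=\lceil\omega^2/p\rceil$.

**Small charges.** Put $r=\lceil\omega^4/p\rceil$. By (19), each $\mathcal D_j$ with $j\in Q$ lies in $\bar Q$, and it has more than $\omega/p$ elements. Any $2Kr/\omega$ or more atoms of $B$ therefore include $r$ atoms whose sets $\mathcal D_j$ have a common element $l$.

Give these $r$ atoms the charges $\operatorname{sign}X_{lj}$. The potential at $l$ is at least $r(1-\gamma)$. By Lemma 3, the largest absolute value of the potential is attained at one of the $r$ atoms, say $j$. After normalization we obtain a charge $\alpha$ supported in $B$ such that
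$$(X\alpha)_j=1,\qquad\|X\alpha\|_\infty=1,\qquad|\alpha_j|\le2/r,\qquad |X\alpha|\le1-2\gamma\ \text{ outside }\bar Q. \tag{20}$$
Moreover $\|\alpha\|_1\le2$, so $y=X\alpha$ satisfies the hypotheses of Lemma 4, part 3), with $H_Q$.

Remove $j$ and repeat. Since $r/\omega=o(|B|)$, the set $B^*$ of atoms of $B$ that admit such a charge has at least $|B|/2$ elements.

**Two supports.** Partition $B^*$ into at most $2\omega^{-6}$ groups, each of size at most $\omega^8/p$. For a group $B'$, put
$$F=B\cup\bigcup_{j\in B'}\{i\in\bar Q:|v_i^j|>\omega^3\}.$$
By (9), $|F|=O(\omega^2/p)$. Draw atoms outside $\bar Q$ at rate $p$. Let $T_0$ consist of these atoms and $B$. Let $T_1$ consist of these atoms, $F$, and a sample of $\bar Q\setminus F$ at rate $\omega^2$.

Choose any group in each cell, and any $j$ in that group. The laws of $T_0$, $T_1$ and $T_1\setminus\{j\}$ each form a planting with the sets $H_Q$. Indeed, their rates on $\bar Q$ sum to $O(\omega^2/p)$, which gives (P2). Their log-densities are at most $|T\cap\bar Q|\log(1/p)+C$, which gives (P1).

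Let $\mathcal A$ be the event that $T_0$ and $T_1$ are good, and that both satisfy (10), and (11) for $y=X_o$ and $y=\mathbf 1_{\bar Q}$. Write $\beta^0$ and $\beta^1$ for the two sets of regression coefficients. We claim that on $\mathcal A$, for $i\in\bar Q\setminus T_1$,
$$\sum_{j\in B'}|\beta^1_{ij}|\le2\sum_{j\in B'}|\beta^0_{ij}|+24\gamma. \tag{21}$$

To see this, put $z_j=X_{jo}\operatorname{sign}X_{io}$, so that $1/2\le|z_j|\le1$ on $B$. Take any $B''\subset B$. Apply (10) in $T_1$ to $X_o$ with its signs reversed on $B''$. By (6),
$$-\sum_{j\in B''}z_j\beta^1_{ij}\le\tfrac12(1-|X_{io}|)\le6\gamma .$$

Next let $\mu$ be the same vector restricted to $T_0$. Extend it to $T_1$ by $\mu_l=\beta_l^0\cdot\mu$. The new entries lie in $[-1,1]$ by (10) in $T_0$. Since projections on nested spaces compose, $\beta_i^1\cdot\mu=\beta_i^0\cdot\mu$. Restore the signs on $B''$ and apply (10) in $T_1$. This gives
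$$\sum_{j\in B''}z_j(\beta^1_{ij}-\beta^0_{ij})\le6\gamma .$$
These two inequalities hold for every $B''$, and (21) follows.

Condition (10) in $T_0$ also gives $\sum_{j\in B}|\beta_{ij}^0|\le1$. Use the same $T_0$ for all groups, and sum (21) over $i$ and over the groups. We find a group $B'$ and an atom $j\in B'$ such that
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{i\in\bar Q\setminus T_1}|\beta^1_{ij}|\Big]\le\frac{100\,|\bar Q|}{|B|}\le\frac C{\omega^2}. \tag{22}$$
Make this choice in each cell. By Lemma 4, the probability of $\mathcal A$, averaged over the cells, tends to one.

**The contradiction.** Apply Section 6 to the planting $T=T_1\setminus\{j\}$, with $H_j=H_Q$, $Z_j=\Omega$ and
$$U_j=V\setminus\{i\in\bar Q:|X_{ij}|>1/2\}.$$
Use (13) with the charge in (20) and $\nu=\gamma\zeta$, where $\zeta$ is a unit vector on $T\setminus\bar Q$. Then use it with $\alpha=e_j$ and $\nu=\frac12\operatorname{sign}\theta$ on $T\cap\bar Q\cap U_j$. By (10) and (11), it is reliable that
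$$\|\theta_{T\setminus\bar Q}\|_2\le\frac2{r\gamma},\qquad\sum_{i\in T\cap\bar Q\cap U_j}|\theta_i|\le2 .$$
An atom of $\bar Q\cap U_j$ with $\pi_i<1$ has $\pi_i=\omega^2$ and $|v_i|\le\omega^3$. Also $\mathbb E\|v_{T\setminus\bar Q}\|_2\le C\sqrt p$. Hence
$$\mathbb E_{\bar P}\,\mathrm{In}_j\le\frac C{r\gamma\sqrt p}+2\omega+o(1)=o(1),$$
because $r\gamma\sqrt p\ge p^{-1/6}$. Lemma 6 shows that $\sum_{i\in U_j}|v_iw_i|\to0$ in probability.

The remaining nonzero terms of (12) have $i\in V\cap\bar Q\setminus T_1$ and $|X_{ij}|>1/2$. For them $|v_i|\le\omega^3$ and
$$|w_i|=|\beta^1_{ij}|\,g_j/g_i\le2|\beta^1_{ij}|,$$
since $g_j/g_i=|X_{ji}|/|X_{ij}|\le2$. By (22), their sum also tends to zero in probability. This contradicts (12).

The Proposition, and with it Theorem 1, is proved. □

## 9 Special case of tight frames

For completeness we prove Theorem 2, which is a standard computation.

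*Proof:* Let $A$ consist of $n$ rows of a Haar-distributed orthogonal matrix of order $m$. Fix $S$ of size $s\le k$, and put $G=A_S^TA_S$ and $M=A_S^+A_{S^c}$. Since $AA^T=I$, we have $MM^T=G^{-1}-I$.

The row space of $M$ is a uniformly distributed $s$-dimensional subspace of $\mathbb R^{m-s}$. Let $\Gamma$ be its projector. We have $k=o(n)$ and $k/\log m\to\infty$. By concentration on the sphere and a net argument, with probability $1-O(m^{-3})$ all eigenvalues of $G$ are $(1+o(1))n/m$, and $\max_l\|\Gamma e_l\|^2\le(1+o(1))k/m$. On this event,
$$\max_{l\notin S}\|A_S^+a_l\|_2^2\le(1+o(1))\frac{k(1-\delta)}n\le\frac{1-c+o(1)}{2\log m}.$$
By Markov's inequality and a union bound over $s$, most matrices $A$ satisfy this for all but a fraction $o(1)$ of the supports of each size $s\le k$.

All column norms are $(1+o(1))\sqrt{n/m}$ with high probability, so normalizing the columns preserves the bound. Hoeffding's inequality then shows that (1) fails with probability at most $2m^{1-1/(1-c)+o(1)}\to0$ over the signs. □

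## 10 Conclusions

Let $n/m\to\delta<1$ and $\log m\sim\log n$, and ask that the separability condition hold for most supports and signs at every sparsity up to $k$. The largest $k$ allowed by any real dictionary is asymptotically
$$\frac{n}{2(1-\delta)\log m}.$$
Since the matrix in Theorem 1 is arbitrary, the bound covers all preconditioners and column weights chosen independently of the signal and the noise. Gaussian matrices are asymptotically optimal when $\delta=0$. For $\delta>0$, tight frames gain the factor $1/(1-\delta)$, and nothing gains more. For $0<\delta<1$, the logarithmic gap between (QP) and noiseless $\ell_1$ minimization therefore cannot be closed by any choice of dictionary.

Two questions remain. Theorem 1 shows that above the threshold $q_A^*(k)$ does not tend to one; we have not shown that it tends to zero. Also, when $m=n^\vartheta$ with $\vartheta>1$, Theorems 1 and 2 determine the order $n/\log n$ but differ by the factor $\vartheta$.
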